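# Necessary and Sufficient Conditions on the Noise for Rate Doubling in Bayesian Inverse Problems with Bounded Forward Models, Application to a Discontinuous Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inversion is often accelerated by replacing the forward model with a surrogate. For Gaussian noise, the Kullback-Leibler divergence between the exact and approximate posteriors is known to be bounded by a multiple of the squared $L^2$ error of the surrogate.

We determine which bounded, continuous, positive noise densities $\rho$ on $\mathbb R^N$ share this doubling of the rate. The prior is nonatomic, the forward model is bounded but otherwise arbitrary, and its error is measured in $L^p$, $2\le p<\infty$. Doubling holds for *every* datum if and only if $\rho$ is locally Lipschitz and $|\log\rho(x)|=O(|x|^p)$. It holds *in probability* if and only if $\rho\in W^{1,2}_{\rm loc}$ and an averaged form of this tail condition is met. It holds for *almost every* datum if and only if $\rho\in W^{1,q}_{\rm loc}$, $q=2p/(p-2)$, and the pointwise tail condition is met. This last equivalence assumes that the noise components are independent or that $q>N$, and we show that this proviso cannot be removed.

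We also treat rates below two and find the best constant in the $L^2$ bound for each problem with a nonatomic prior. For the Legendre projection of a step function, we compute the exact asymptotic posterior error whenever that constant is finite.

**AMS subject classifications:** 62F15, 65C60, 46E35, 41A25

**Key words:** Bayesian inverse problems, surrogate models, Kullback-Leibler divergence, non-Gaussian noise, Sobolev spaces, Gibbs phenomenon.

## 1 Introduction

A simulation can support a prediction only if the uncertainty of its inputs has been quantified, and these inputs are often seen only through indirect, noisy measurements. The Bayesian approach combines the measurements with a *prior* distribution and returns a *posterior* distribution. Sampling the posterior takes many runs of the forward model, so a cheaper *surrogate*, such as a generalized Polynomial Chaos (gPC) expansion, is commonly used instead. One then needs to know how the error of the surrogate is passed on to the posterior.

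Marzouk and Xiu [11] bounded the Kullback-Leibler (KL) divergence between the two posteriors by a multiple of the $L^2$ error of the surrogate. Birolleau, Poëtte and Lucor [1], motivated by shocks in hyperbolic conservation laws, stated that for Gaussian noise and a uniform prior the posterior converges at least *twice* as fast. Yan and Zhang [17] obtained the doubled rate for the prior-weighted $L^2$ norm. Stuart and Teckentrup [15] proved the corresponding Hellinger estimate for Gaussian noise and uniformly bounded surrogates.

Other works allow more general likelihoods. Sprungk [13], Garbuno-Iñigo et al. [9] and Cvetković and Lie [5] estimate the posterior error by norms of the error in the log-likelihood, and [5] also gives lower bounds. Christen et al. [3] treat Lipschitz noise densities, with a uniform forward error and the total variation distance. After averaging over the data, the chain rule for the KL divergence gives a quadratic bound for Gaussian noise, see [4, 7]. To our knowledge, no condition on the noise that is both necessary and sufficient for doubling has been given.

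We give such conditions for bounded, continuous, positive noise densities, nonatomic priors and bounded forward models. Boundedness is natural for scalar conservation laws, and no continuity of the forward model is needed. The answer depends on how the data are treated. A surrogate built *before* the data are seen doubles the rate in probability when the noise has locally finite Fisher information and its tails are not too light. To cover all surrogates at once, including those *adapted* to the data, the density must be smoother. For independent measurement errors and almost every datum, an $L^p$ forward error requires exactly one derivative in $L^q_{\rm loc}$, where $1/p+1/q=1/2$. For every datum, it requires a locally bounded derivative.

Section 2 sets up the inverse problem. Section 3 defines three senses of convergence and the conditions on the noise. The main results are stated and proved in Section 4. Section 5 applies them to the step function of [1] and to exponential power noise, and gives a counterexample with dependent errors.

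## 2 Statistical inverse problems

The unknown $\theta$ belongs to a probability space $(\Theta,\mathcal B,\mu)$, where $\mu$ is the prior. The prior is *nonatomic* if every set of positive measure has a subset of smaller positive measure. Every prior with a density on $\mathbb R^d$ is nonatomic. The $N$ measurements form the datum
$$m=u(\theta)+\eta\in\mathbb R^N, \tag{2.1}$$
where the forward model $u:\Theta\to\mathbb R^N$ is measurable and the noise $\eta$ is independent of $\theta$, with density $\rho$.

**Standing assumption.** *The density $\rho$ is continuous, and $0<\rho\le M<\infty$ on $\mathbb R^N$.*

We call $\rho$ a *product density* if $\rho(a)=\prod_i\rho_i(a_i)$. This is the case of independent measurement errors considered in [1].

Let $\tilde u$ be a measurable surrogate. We write $r=m-u$ for the residual and $h=u-\tilde u$ for the forward error. The two likelihoods and their normalization constants are
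$$L=\rho(r),\qquad \tilde L=\rho(r+h),\qquad \gamma=\int L\,d\mu,\qquad \tilde\gamma=\int\tilde L\,d\mu .$$
The posteriors are $\pi_{\rm post}=L\mu/\gamma$ and $\tilde\pi_{\rm post}=\tilde L\mu/\tilde\gamma$, and we study
$$\Delta(m,h)=D_{\rm KL}(\pi_{\rm post}\,\|\,\tilde\pi_{\rm post})=\int\frac L\gamma\log\frac{L\tilde\gamma}{\tilde L\gamma}\,d\mu. \tag{2.2}$$
As a function of $m$, the constant $\gamma$ is the density of the datum (2.1). We denote the law of the datum by $\mathbb P$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|h\|_p$ is the norm of $|h|$ in $L^p(\mu)$, and $Q_R=[-R,R]^N$. The positive constants $c$ and $C$ may change from line to line.

## 3 Orders of convergence and conditions on the noise

### 3.1 Three senses of convergence

**Definition 3.1.** Fix $\mu$, $\rho$, $p\in[1,\infty)$ and $\kappa>0$.

* *Order $\kappa$ holds for every datum* if, for every bounded $u$ and every $m$, there are $C,\varepsilon_0>0$ such that
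$$\Delta(m,h)\le C\|h\|_p^\kappa\qquad\text{whenever }\|h\|_p\le\varepsilon_0. \tag{3.1}$$
* *Order $\kappa$ holds for almost every datum* if, for every bounded $u$, such constants exist for all $m$ outside a Lebesgue null set.
* *Order $\kappa$ holds in probability* if, for every bounded $u$ and every sequence $h_n$ that does not depend on $m$ and satisfies $\|h_n\|_p\to0$,
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(\Delta(m,h_n)>A\|h_n\|_p^\kappa\big)=0 .$$

In the first two senses the constants may depend on $u$ and $m$, but not on the surrogate. The first property implies the second, and the second implies the third by Fatou's lemma.

### 3.2 Regularity and tails

For $s>0$ and $1\le q\le\infty$, we write $\rho\in{\rm Lip}(s,q)$ if for each $R$ there is $C_R$ such that
$$\|\rho(\cdot+x)-\rho\|_{L^q(Q_R)}\le C_R|x|^s\qquad\text{for all }x\in\mathbb R^N. \tag{3.2}$$
Since $\rho$ is bounded, only small $x$ matter. For $s<1$ these are the local Nikolskii classes, and ${\rm Lip}(s,\infty)$ is local Hölder continuity.

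A product density belongs to ${\rm Lip}(s,q)$ if and only if each factor does. One direction follows by taking $x$ along a coordinate axis, and the other by changing one coordinate at a time.

We use a pointwise and an averaged tail condition, each required for all $x$:
$$({\rm T}_p)\quad|\log\rho(x)|\le C(1+|x|^p),\qquad\qquad(\overline{\rm T}_p)\quad\int_{x+Q_1}|\log\rho(a)|\,da\le C(1+|x|^p).$$
Both say that the tails of the noise are *not too light*.

## 4 Convergence of the posterior distribution

Our starting point is the main theoretical result of [1], where it is Proposition 4.2.

**Proposition 4.1** (Birolleau, Poëtte and Lucor). *Let the prior be uniform and the measurement errors independent, centered and Gaussian. If $\tilde u_n\to u$ in $L^2$, then there is a constant $C$ such that*
$$\Delta(m,u-\tilde u_n)\le C\Big\{\sum_{i=1}^N\|\tilde u_{n,i}-u_i\|_2\Big\}^2 .$$

The argument in [1] applies Pinsker's inequality to singletons in order to bound the difference of two densities pointwise (Corollary 4.1 there). Singletons have probability zero, so this step is not valid. The statement itself is true, and it follows from Proposition 4.4 below.

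Our main result identifies the noise densities for which the rate doubles.

**Proposition 4.2.** *Let $\mu$ be nonatomic and let $\rho$ satisfy the standing assumption. Let $2\le p<\infty$ and $q=2p/(p-2)$, with $q=\infty$ if $p=2$.*

*(a) Order two holds in probability if and only if*
$$\boxed{\rho\in W^{1,2}_{\rm loc}\ \text{ and }\ (\overline{\rm T}_p).}$$

*(b) Assume that $\rho$ is a product density or that $q>N$. Order two holds for almost every datum if and only if*
$$\boxed{\rho\in W^{1,q}_{\rm loc}\ \text{ and }\ ({\rm T}_p).}$$

*(c) Order two holds for every datum if and only if*
$$\boxed{\rho\in W^{1,\infty}_{\rm loc}\ \text{ and }\ ({\rm T}_p).}$$

The proviso in (b) is automatic for $p=2$ and is used only for sufficiency. Section 5.3 shows that it cannot be dropped for any $N\ge q$.

The next result describes what remains when the density is rougher.

**Proposition 4.3.** *Let $\mu$ be nonatomic, let $\rho$ satisfy the standing assumption, and let $1\le p<\infty$. No order larger than $\min(2,p)$ holds in any of the three senses. For $0<2s\le\min(2,p)$, define $q=q(s)\in(2,\infty]$ by*
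$$\frac1q=\frac12-\frac sp. \tag{4.1}$$

*(a) Order $2s$ holds in probability if and only if $\rho\in{\rm Lip}(s,2)$ and $(\overline{\rm T}_p)$ holds.*

*(b) If order $2s$ holds for almost every datum, then $({\rm T}_p)$ holds and $\rho\in{\rm Lip}(s,q')$ for all $1\le q'<q$. Conversely, assume $({\rm T}_p)$ and $\rho\in{\rm Lip}(s,q)$, and suppose that*
$$s>N/q,\qquad\text{or that }\rho\text{ is a product density and }s>1/q. \tag{4.2}$$
*Then every order smaller than $2s$ holds for almost every datum.*

*(c) Order $2s$ holds for every datum if and only if $\rho\in{\rm Lip}(s,\infty)$ and $({\rm T}_p)$ holds.*

In both propositions, the sufficiency statements hold for every prior.

The third result concerns a single problem, whose forward model may be unbounded. For $v,w>0$ and $a\in\mathbb R^N$, set
$$b(v,w)=v\log\frac vw-v+w,\qquad K(a)=\sup_{x\ne0}\frac{b(\rho(a),\rho(a+x))}{|x|^2}\in[0,\infty].$$

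**Proposition 4.4.** *Let $\rho$ satisfy the standing assumption. For every prior, every measurable $u$, every $m$ and every nonzero $h\in L^2(\mu)$,*
$$\boxed{\Delta(m,h)\le C_*\|h\|_2^2,\qquad C_*=\frac1\gamma\operatorname*{ess\,sup}_{\theta}K(m-u(\theta)).} \tag{4.3}$$
*If $\mu$ is nonatomic, no smaller constant is valid, even after restricting $h$ to an arbitrarily small ball of $L^2(\mu)$. The function $K$ is bounded if $\log\rho$ is locally Lipschitz and, for some constant $A$,*
$$|\nabla\log\rho(a)|\le A(1+|a|)\ \text{ a.e.},\qquad\sup_a\,(1+|a|^2)\rho(a)<\infty. \tag{4.4}$$

Condition (4.4) covers Gaussian noise, so (4.3) contains Proposition 4.1. It also covers independent Laplace errors, logistic errors, and Student errors with at least one degree of freedom.

### 4.1 Classical theorems used in the proofs

**Theorem 4.1** (Lyapunov, see [12, Theorem 5.5]). *If $\mu$ is nonatomic, $F\in L^1(\mu;\mathbb R^k)$ and $t\in[0,1]$, there is a measurable set $E$ with $\int_EF\,d\mu=t\int F\,d\mu$.*

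By repeated halving, a nonatomic space carries a sequence of independent fair bits. It therefore carries any finite number of independent uniform random variables.

**Theorem 4.2** (Difference quotients, see [2, Proposition 9.3]). *For $1<q\le\infty$, we have $\rho\in{\rm Lip}(1,q)$ if and only if $\rho\in W^{1,q}_{\rm loc}$.*

A continuous function in $W^{1,2}_{\rm loc}$ is absolutely continuous on almost every line parallel to an axis [8]. Its classical partial derivatives thus exist almost everywhere and agree with the weak ones.

**Theorem 4.3** (Morrey's inequality, see [8]). *If $\rho\in W^{1,\nu}_{\rm loc}$ is continuous and $N<\nu<\infty$, then for all $a$ and all $x\neq0$,*
$$|\rho(a+x)-\rho(a)|\le C|x|\Big(|x|^{-N}\int_{|y-a|<2|x|}|\nabla\rho(y)|^\nu\,dy\Big)^{1/\nu}.$$

We also use the boundedness of the Hardy-Littlewood maximal operator on $L^t(\mathbb R^N)$ for $t>1$, see [14].

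### 4.2 Proof of Propositions 4.2 and 4.3

We need four lemmas. Set
$$\varphi(t)=t-1-\log t\ge0,\qquad B(h)=\int b(L,\tilde L)\,d\mu .$$
The first lemma collects standard facts on the divergence between unnormalized densities.

**Lemma 4.1.** *We have*
$$\boxed{\gamma\,\Delta(m,h)=B(h)-\gamma\,\varphi(\tilde\gamma/\gamma).} \tag{4.5}$$
*For $v,w\in(0,M]$,*
$$\frac{(v-w)^2}{4M}\le b(v,w)\le\frac{(v-w)^2}{w}. \tag{4.6}$$
*If moreover $v\ge v_0>0$, then, with $C$ depending only on $v_0$ and $M$,*
$$v_0|\log w|-C\le b(v,w)\le C(1+|\log w|). \tag{4.7}$$

*Proof.* By (2.2), $\int L\log(L/\tilde L)\,d\mu=\gamma\Delta-\gamma\log(\tilde\gamma/\gamma)$. Adding $\tilde\gamma-\gamma$ gives (4.5).

The inequality $\log t\le t-1$ with $t=v/w$ gives the upper bound in (4.6). With $t=\sqrt{w/v}$ it gives $b(v,w)\ge(\sqrt v-\sqrt w)^2$, which implies the lower bound. Finally, $b(v,w)-v|\log w|$ is bounded for $v,w\in(0,M]$, and (4.7) follows. ∎

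We shall use the following consequence several times. If $h$ vanishes outside a set of measure $t$, then $|\tilde\gamma-\gamma|\le Mt$, so
$$\gamma\,\Delta(m,h)=B(h)-O(t^2)\qquad(t\to0). \tag{4.8}$$
The remainder is uniform in $h$, and also in $m$ as long as $\gamma$ stays bounded below.

For general $h$, the normalization in (4.5) can cancel $B(h)$ entirely. The second lemma prevents this by perturbing only half of the space.

**Lemma 4.2.** *Assume $B(h)<\infty$ and $\tilde\gamma\le3\gamma$. Let $E$ be a set over which each of $b(L,\tilde L)$ and $\tilde L-L$ has half of its total integral. Then*
$$\boxed{\gamma\,\Delta(m,h\mathbf 1_E)\ge B(h)/8.}$$

*Proof.* Let $z=\tilde\gamma/\gamma\le3$. Applying (4.5) to $h\mathbf 1_E$ gives
$$\gamma\,\Delta(m,h\mathbf 1_E)=\frac{B(h)}2-\gamma\,\varphi\Big(\frac{1+z}2\Big).$$
Since $t/(t+1)\le3/4$ for $0<t\le3$,
$$\varphi\Big(\frac{1+z}2\Big)=\frac12\int_1^z\frac{t-1}{t}\,\frac t{t+1}\,dt\le\frac38\,\varphi(z).$$
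By (4.5) and $\Delta\ge0$, we also have $\gamma\varphi(z)\le B(h)$. The result follows. ∎

The third lemma provides the test problem used for necessity.

**Lemma 4.3.** *Let $\mu$ be nonatomic and $R\ge1$. Let $u$ be uniformly distributed on $Q_{R+1}$, and let $V$ be uniform on $[0,1]$ and independent of $u$. There are $\delta_R,c_R>0$ with the following property. For every $m\in Q_1$ and every Borel map $f:\mathbb R^N\to\mathbb R^N$ with $\sup|f|\le\delta_R$, the error $h=f(r)\mathbf 1_{\{V\le1/2\}}$ satisfies*
$$\Delta(m,h)\ge c_R\int_{Q_R}|\rho(a+f(a))-\rho(a)|^2\,da. \tag{4.9}$$
*Moreover $\|h\|_p\le\sup|f|$, and $\|h\|_p\le\|f\|_{L^p(Q_R)}$ if $f$ vanishes outside $Q_R$.*

*Proof.* The residual $r$ is uniform on the cube $m+Q_{R+1}$, which lies between $Q_R$ and $Q_{R+2}$. Its density is at most one, which gives the bounds on $\|h\|_p$.

Choose $\delta_R$ so that $\rho(a+x)\le3\rho(a)$ for $a\in Q_{R+2}$ and $|x|\le\delta_R$. By independence, Lemma 4.2 applies to the error $f(r)$ and the set $E=\{V\le1/2\}$. The lower bound in (4.6) and $\gamma\le M$ then give (4.9). ∎

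The last lemma concerns the lower semicontinuous function
$$\Lambda_s(a)=\sup_{0<|x|\le1}\frac{|\rho(a+x)-\rho(a)|}{|x|^s}.$$
Maximal functions of this kind go back to Calderón, see [6]. The lemma is of classical type, and we include a proof.

**Lemma 4.4.** *Let $0<s\le1$, $1<q\le\infty$ and $\rho\in{\rm Lip}(s,q)$, and assume (4.2). Then $\Lambda_{s'}\in L^q_{\rm loc}$ for all $0<s'<s$. If $s=1$, then also $\Lambda_1\in L^q_{\rm loc}$.*

*Proof.* The case $q=\infty$ is immediate. For a product density, changing one coordinate at a time bounds the maximal function of $\rho$, on bounded sets, by a constant times the sum of those of the factors. This reduces the product case to $N=1$. We may therefore assume that $q<\infty$ and $s>N/q$.

If $s=1$, choose $N<\nu<q$. By Theorems 4.2 and 4.3, on $Q_R$ the function $\Lambda_1^\nu$ is bounded by a multiple of the Hardy-Littlewood maximal function of $|\nabla\rho|^\nu\mathbf 1_{Q_{R+2}}$. This maximal function belongs to $L^{q/\nu}$. Hence $\Lambda_1\in L^q_{\rm loc}$, and $\Lambda_{s'}\le\Lambda_1$.

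If $s<1$, we use Kolmogorov's chaining argument. For $0<t\le1$ let
$$O_t(a)=\sup_{x\in Q_t}|\rho(a+x)-\rho(a)|.$$
Given $x\in Q_t$, let $x_j$ be a nearest point of $Q_t\cap t2^{-j}\mathbb Z^N$ for $j\ge0$, and let $x_{-1}=0$. By continuity,
$$\rho(a+x)-\rho(a)=\sum_{j\ge0}\big(\rho(a+x_j)-\rho(a+x_{j-1})\big).$$
At level $j$ there are at most $C2^{jN}$ possible pairs $(x_{j-1},x_j)$, each at distance at most $Ct2^{-j}$. We bound the $q$-th power of the maximum over these pairs by the sum of the $q$-th powers, and apply (3.2) on $Q_{R+1}$. This gives
$$\|O_t\|_{L^q(Q_R)}\le C\sum_{j\ge0}2^{jN/q}(t2^{-j})^s\le Ct^s .$$
The claim follows from $\Lambda_{s'}\le\sum_{k\ge0}2^{(k+1)s'}O_{2^{-k}}$. ∎

*Proof of Propositions 4.2 and 4.3.* By Theorem 4.2, parts (a) and (c) of Proposition 4.2 are the case $s=1$ of the same parts of Proposition 4.3. Unless stated otherwise, $0<2s\le\min(2,p)$ and $q$ is given by (4.1).

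**Step 1: sufficiency in (a).** Fix $R$ and let $R'=R+\sup|u|$. For all $x$,
$$\int_{Q_{R'}}b(\rho(a),\rho(a+x))\,da\le C\big(|x|^{2s}+|x|^p\big).$$
For $|x|\le1$ this follows from (4.6) and (3.2), because $\rho$ is bounded below on $Q_{R'+1}$. For $|x|>1$ it follows from (4.7) and $(\overline{\rm T}_p)$, after covering $Q_{R'}$ by finitely many translates of $Q_1$.

Let $h$ be independent of $m$, with $\|h\|_p\le1$. By (4.5), Tonelli's theorem and $2s\le p$,
$$\int_{Q_R}\Delta(m,h)\,d\mathbb P(m)\le C\int\big(|h|^{2s}+|h|^p\big)\,d\mu\le C_R\|h\|_p^{2s}.$$
Markov's inequality gives $\mathbb P(\Delta>A\|h\|_p^{2s})\le\mathbb P(m\notin Q_R)+C_R/A$. We let $A\to\infty$ and then $R\to\infty$. This step is a localized form of the averaging argument in [4, 7].

**Step 2: sufficiency in (b) and (c).** Assume $({\rm T}_p)$. Using (4.6) for $|x|\le1$ and (4.7) for $|x|>1$, we have, uniformly for $a$ in a bounded set,
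$$b(\rho(a),\rho(a+x))\le C\big(\Lambda_s(a)^2|x|^{2s}+|x|^p\big). \tag{4.10}$$
Since $2/q+2s/p=1$, Hölder's inequality and (4.5) give
$$\gamma\,\Delta(m,h)\le C\Big(\|\Lambda_s(m-u)\|_q^2\,\|h\|_p^{2s}+\|h\|_p^p\Big). \tag{4.11}$$
If $\rho\in{\rm Lip}(s,\infty)$, then $\Lambda_s$ is locally bounded, and order $2s$ holds for every datum. This also settles (b) when $q=\infty$.

If $q<\infty$ and $\Lambda_s\in L^q_{\rm loc}$, then for every $R$,
$$\int_{Q_R}\|\Lambda_s(m-u)\|_q^q\,dm\le\int_{Q_{R'}}\Lambda_s(a)^q\,da<\infty .$$
The coefficient in (4.11) is thus finite outside a null set that does not depend on $h$. Hence order $2s$ holds for almost every datum.

For $s=1$, Lemma 4.4 now gives sufficiency in Proposition 4.2(b). For $s'<s$ it gives $\Lambda_{s'}\in L^{q(s)}_{\rm loc}\subset L^{q(s')}_{\rm loc}$. The same argument with $s'$ in place of $s$ gives sufficiency in Proposition 4.3(b).

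**Step 3: necessity in (a).** Suppose $\rho\notin{\rm Lip}(s,2)$. Then there are $R\ge1$ and $x_n\neq0$ with
$$|x_n|^{-s}\|\rho(\cdot+x_n)-\rho\|_{L^2(Q_R)}\to\infty,$$
and $x_n\to0$ because $\rho$ is bounded. Apply Lemma 4.3 with $f\equiv x_n$. The resulting errors $h_n$ do not depend on $m$, and $\Delta(m,h_n)/\|h_n\|_p^{2s}\to\infty$ uniformly on $Q_1$. Since $\mathbb P(Q_1)>0$, order $2s$ fails in probability.

Suppose next that $(\overline{\rm T}_p)$ fails. The function $T(x)=\int_{x+Q_1}|\log\rho|$ is continuous, so $T(x_n)/|x_n|^p\to\infty$ along a sequence with $|x_n|\to\infty$. Choose $\varepsilon_n\to0$ so slowly that $\varepsilon_n^{p-2s}T(x_n)/|x_n|^p\to\infty$. With $u$ and $V$ as in Lemma 4.3 for $R=1$, put
$$t_n=(\varepsilon_n/|x_n|)^p,\qquad h_n=x_n\mathbf 1_{\{V\le t_n\}} .$$
For large $n$ we have $\|h_n\|_p=\varepsilon_n$. By (4.7), $B(h_n)\ge t_n(cT(x_n)-C)$ for all $m\in Q_1$. By (4.8), for large $n$,
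$$\Delta(m,h_n)\ge c\,\varepsilon_n^p\,T(x_n)/|x_n|^p\qquad(m\in Q_1).$$
So order $2s$ fails again.

**Step 4: no order exceeds $\min(2,p)$.** The first argument of Step 3 is valid for every $s>0$. An order larger than two would give $\rho\in{\rm Lip}(s,2)$ for some $s>1$. The weak gradient of $\rho$ would then vanish, which is impossible for a probability density.

To exclude orders larger than $p$, fix $x$ with $\rho(x)\neq\rho(0)$ and take $h_n=x\mathbf 1_{\{V\le1/n\}}$ in the same test problem. Then $\|h_n\|_p^p=|x|^p/n$. By (4.6) and (4.8), $\Delta(m,h_n)\ge c/n$ on $Q_1$ for large $n$.

**Step 5: necessity of $({\rm T}_p)$ in (b) and (c).** Take $u=0$ and a datum $m$ for which (3.1) holds. For large $|x|$, let $h=x\mathbf 1_E$ with $\mu(E)=t=(\varepsilon_0/|x|)^p$. By (4.8),
$$t\,b(\rho(m),\rho(m+x))\le C\gamma\,\varepsilon_0^{2s}+O(t^2).$$
Together with (4.7), this gives $|\log\rho(m+x)|=O(|x|^p)$. Since $\log\rho$ is continuous, $({\rm T}_p)$ follows.

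**Step 6: necessity of the regularity in (b).** Fix $R\ge1$ and take $u$ as in Lemma 4.3. Choose $m\in Q_1$ for which (3.1) holds with $\kappa=2s$. Then
$$\int_{Q_R}|\rho(a+f(a))-\rho(a)|^2\,da\le C\|f\|_{L^p(Q_R)}^{2s} \tag{4.12}$$
for all Borel $f$ that vanish outside $Q_R$ and satisfy $\sup|f|\le\min(\delta_R,\varepsilon_0)$.

For small $x\ne0$ and $\tau>0$, take $f=x\mathbf 1_S$ with
$$S=\{a\in Q_R:\ |\rho(a+x)-\rho(a)|>\tau|x|^s\}.$$
Writing $|S|$ for Lebesgue measure, we obtain $\tau^2|S|\le C|S|^{2s/p}$. If $q<\infty$, this means $|S|\le C\tau^{-q}$. If $q=\infty$, it means that $S$ is null for $\tau^2>C$. Integrating in $\tau$ gives $\rho\in{\rm Lip}(s,q')$ for all $q'<q$. This completes Proposition 4.3(b).

For $s=1$ we must also reach the endpoint $q$. Taking $q'=2$ shows that $\rho\in W^{1,2}_{\rm loc}$, so its partial derivatives exist almost everywhere. Let $\psi$ be a bounded Borel function vanishing outside $Q_R$, and let $e_j$ be a coordinate vector. Insert $f=t\psi e_j$ in (4.12), divide by $t^2$ and let $t\to0$. Fatou's lemma yields
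$$\int_{Q_R}(\partial_j\rho)^2\psi^2\,da\le C\|\psi^2\|_{L^{p/2}(Q_R)},$$
with $C$ independent of $\psi$. The exponent conjugate to $p/2$ is $q/2$. By duality, $\partial_j\rho\in L^q(Q_R)$. This completes Proposition 4.2(b).

**Step 7: necessity of the regularity in (c).** Suppose $\rho\notin{\rm Lip}(s,\infty)$. There are a bounded sequence $a_k$ and vectors $x_k\neq0$ with
$$|\rho(a_k+x_k)-\rho(a_k)|\ge2^k|x_k|^s\qquad(k\ge1).$$
In particular $x_k\to0$. Partition $\Theta$ into sets $A_k$ of measure $2^{-k}$. Let $m=0$, and let $u=-a_k$ on $A_k$.

For $h_k=x_k\mathbf 1_{A_k}$, inequality (4.6) gives $B(h_k)\ge2^k|x_k|^{2s}/(4M)$. Also $\tilde\gamma\le\gamma+M2^{-k}\le3\gamma$ for large $k$. Theorem 4.1 provides a set $E_k$ as required in Lemma 4.2, and therefore
$$\Delta(0,h_k\mathbf 1_{E_k})\ge c\,2^k|x_k|^{2s},\qquad\|h_k\mathbf 1_{E_k}\|_p\le|x_k|\to0 .$$
So (3.1) fails for this $u$ and $m$. Both propositions are proved. □

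### 4.3 Proof of Proposition 4.4

By (4.5) and the definition of $K$, we have $\gamma\Delta\le B(h)\le\operatorname{ess\,sup}K(r)\,\|h\|_2^2$. This is (4.3).

Now let $\mu$ be nonatomic and let $k<\operatorname{ess\,sup}K(r)$. By continuity, the supremum defining $K$ may be restricted to rational $x$. Hence there is one $x\ne0$ such that $b(\rho(r),\rho(r+x))>k|x|^2$ on a set of positive measure. Take a subset $E$ of this set, of small measure $t$, and put $h=x\mathbf 1_E$. Then $\|h\|_2^2=t|x|^2$, and (4.8) gives
$$\gamma\,\Delta(m,h)\ge k\|h\|_2^2-O(t^2).$$
Letting $t\to0$ shows that any valid constant is at least $k/\gamma$. Thus $C_*$ is optimal.

Finally, assume (4.4), and put $v=\rho(a)$ and $w=\rho(a+x)$. The function $\sqrt\rho$ is Lipschitz, since its gradient $\frac12\sqrt\rho\,\nabla\log\rho$ is bounded. Comparing derivatives shows that $\varphi(t^2)\le2(t-1)^2$ for $t\ge1$. So if $w\ge v$,
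$$b(v,w)=v\,\varphi(w/v)\le2(\sqrt w-\sqrt v)^2\le C|x|^2 .$$
If $w<v$, let $\delta=\log(v/w)>0$. Then $\delta\le\delta_1+\delta_2$, where $\delta_1=A(1+|a|)|x|$ and $\delta_2=A|x|^2$. Hence
$$b(v,w)=v(e^{-\delta}-1+\delta)\le v\min(\delta^2/2,\delta)\le2v(\delta_1^2+\delta_2)\le C|x|^2 ,$$
by the second condition in (4.4). Thus $K$ is bounded. □

The errors that approach $C_*$ in this proof have a fixed size on a small set. A slightly misplaced shock produces an error of this type.

## 5 Test cases

### 5.1 Step function

We return to the first test case of [1]. The prior is uniform on $[-1,1]$, there is one measurement, and $u$ is the Heaviside function $H=\mathbf 1_{(0,\infty)}$. Proposition 4.4 gives the best constant
$$C_*=\frac{\max\{K(m),K(m-1)\}}{\gamma},\qquad\gamma=\frac{\rho(m)+\rho(m-1)}2 .$$
Under $({\rm T}_2)$, inequality (4.10) shows that $K$ is finite wherever $\rho$ is differentiable. If in addition $\rho$ is differentiable almost everywhere, this particular problem doubles the rate for almost every datum, even when $\rho$ is not locally Lipschitz.

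The computations in [1] indicate that gPC doubles the rate on this problem. For exact projection, the posterior error can be determined to leading order.

**Proposition 5.1.** *In this setting, let $\tilde u_P$ be the Legendre projection of $u$ of degree $P$, and assume $C_*<\infty$. Let $G(\xi)=\frac12+\frac1\pi\int_0^\xi\frac{\sin t}t\,dt$ be the Gibbs profile. Then $\|u-\tilde u_P\|_2^2\sim1/(2\pi P)$ and*
$$\boxed{\lim_{P\to\infty}\frac{\Delta(m,u-\tilde u_P)}{\|u-\tilde u_P\|_2^2}=\frac\pi\gamma\int_{\mathbb R}b\big(\rho(m-H(\xi)),\,\rho(m-G(\xi))\big)\,d\xi.} \tag{5.1}$$
*The limit is finite, and it is positive if $\rho$ is not constant on any interval.*

*Proof.* We first recall the classical Gibbs phenomenon in the form we need. Let $\ell_k$ be the Legendre polynomials, so that $\|\ell_k\|_2^2=1/(2k+1)$. Then
$$u=\tfrac12+\sum_{k\text{ odd}}\alpha_k\ell_k,\qquad\alpha_k=\tfrac12\big(\ell_{k-1}(0)-\ell_{k+1}(0)\big).$$
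Laplace's formula [16, Theorem 8.21.2] states that, uniformly for $|\omega|\le1$,
$$\ell_k(\sin\omega)=\Big(\frac2{\pi k\cos\omega}\Big)^{1/2}\cos\Big(\frac{k\pi}2-\big(k+\tfrac12\big)\omega\Big)+O(k^{-3/2}).$$
Hence $\alpha_k=(-1)^{(k-1)/2}\sqrt{2/(\pi k)}+O(k^{-3/2})$ for odd $k$. Parseval's identity gives $\|u-\tilde u_P\|_2^2\sim1/(2\pi P)$. For odd $k$ we also obtain
$$\alpha_k\ell_k(\sin\omega)=\frac{2\sin((k+\frac12)\omega)}{\pi k\sqrt{\cos\omega}}+R_k(\omega),\qquad|R_k(\omega)|\le Ck^{-2}.$$
Each $R_k$ is continuous and vanishes at $0$, so $\sum_k|R_k(\omega)|\to0$ as $\omega\to0$. Fix $\xi$ and take $\sin\omega=\xi/P$. Up to $o(1)$, the sum of the main terms over odd $k\le P$ is a Riemann sum for $\frac1\pi\int_0^1\frac{\sin\xi t}t\,dt$. Therefore $\tilde u_P(\xi/P)\to G(\xi)$.

Let $h_P=u-\tilde u_P$ and $E_P(\xi)=h_P(\xi/P)\mathbf 1_{\{|\xi|\le P\}}$. Then $E_P\to H-G$ pointwise, and $\int E_P^2=2P\|h_P\|_2^2\to1/\pi$. The Fourier transform of $H-G$ is $\mathbf 1_{\{|\zeta|>1\}}/(i\zeta)$, so Plancherel's theorem gives $\int(H-G)^2=1/\pi$. Pointwise convergence and convergence of the norms imply that $E_P\to H-G$ in $L^2(\mathbb R)$.

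We now have
$$P\,B(h_P)=\frac12\int_{\mathbb R}b\big(\rho(m-H),\rho(m-H+E_P)\big)\,d\xi .$$
The integrand converges pointwise and is bounded by $\gamma C_*E_P^2$, which converges in $L^1(\mathbb R)$. By generalized dominated convergence, $P\,B(h_P)$ tends to half of the integral in (5.1), and this integral is finite.

It remains to control the normalization. By (4.6), $|\tilde\gamma-\gamma|\le C\|h_P\|_1$. For every $A>0$, the Cauchy-Schwarz inequality gives
$$\sqrt P\,\|h_P\|_1\le\sqrt{A/P}\,\|E_P\|_{L^2(\mathbb R)}+\|E_P\|_{L^2(|\xi|>A)} .$$
Letting $P\to\infty$ and then $A\to\infty$, we get $\|h_P\|_1=o(P^{-1/2})$. Thus $P\varphi(\tilde\gamma/\gamma)\to0$, and (4.5) gives (5.1).

If the limit vanishes, then $\rho(m-G(\xi))=\rho(m-1)$ for all $\xi>0$. This forces $\rho$ to be constant on $(m-1,m-\frac12)$. ∎

For Gaussian noise and every datum, the posterior therefore converges *exactly* twice as fast as the Legendre projection.

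### 5.2 Exponential power noise

Let $\mu$ be nonatomic and $2\le p<\infty$. Let the measurement errors be independent with density $g(a)\propto e^{-|a|^\beta}$, where $\beta>0$. Each of the two tail conditions is equivalent to $\beta\le p$. So if $\beta>p$, no positive order holds in any of the three senses.

Assume $\beta\le p$. For $\beta\ge1$ the density is locally Lipschitz. For $\beta<1$ and $0<t\le1$,
$$|g(a+t)-g(a)|\le C\min(t^\beta,\,t|a|^{\beta-1}),\qquad g(a)-g(a+t)\ge c\,t\,a^{\beta-1}\quad(t\le a\le1).$$
Integrating these bounds shows that, for $s<1$, we have $g\in{\rm Lip}(s,q)$ if and only if $s\le\beta+1/q$. For $s=1$ the condition is $1<\beta+1/q$.

With $q=q(s)$, the inequality $s\le\beta+1/q$ reads $2s\le p(1+2\beta)/(p+1)$. The product case of (4.2) reads $2s>p/(p+1)$, so it holds near the threshold. Propositions 4.2 and 4.3 give Table 1.

**Table 1:** Orders of convergence for exponential power noise, $0<\beta\le p$.

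| Sense | Supremum of the valid orders | Order two holds if and only if |
|---|---|---|
| In probability | $\min(2,\ 1+2\beta)$ | $\beta>1/2$ |
| Almost every datum | $\min\big(2,\ \frac{p(1+2\beta)}{p+1}\big)$ | $\beta>\frac12+\frac1p$ or $\beta\ge1$ |
| Every datum | $\min(2,\ 2\beta)$ | $\beta\ge1$ |

For $p=2$ and $\beta=3/4$, the three values are $2$, $5/3$ and $3/2$. The three senses of Definition 3.1 are therefore distinct. The exponent $1+2\beta$ in the first row is the one known for location families with a cusp [10].

### 5.3 Dependent measurement errors

**Proposition 5.2.** *Let $\mu$ be nonatomic, $2<p<\infty$ and $q=2p/(p-2)\le N$. There is a density $\rho\in W^{1,q}_{\rm loc}$, satisfying the standing assumption and $({\rm T}_2)$, for which order two holds in probability but no positive order holds for almost every datum.*

*Proof.* We use the fact that points have zero $W^{1,N}$ capacity, noting that $N\ge3$ here. For $0<\delta<1$, the function
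$$\chi(a)=\min\Big(1,\frac{\log^+(\delta/|a|)}{\log(1/\delta)}\Big),\qquad\chi(0)=1,$$
is Lipschitz and vanishes for $|a|\ge\delta$. Moreover $\int|\nabla\chi|^N=C(\log(1/\delta))^{1-N}$, which tends to zero with $\delta$.

For $j\ge1$, let $\chi_j$ be the sum of the translates of $\chi$ over the lattice $2^{-j}\mathbb Z^N$. Choose $\delta=\delta_j$ so small that:

* the translates have disjoint supports;
* these supports cover a fraction at most $2^{-j-1}$ of $Q_1$;
* $\|\nabla\chi_j\|_{L^N(Q_1)}\le1$.

Set
$$F=\sum_{j\ge1}j^{-2}\chi_j,\qquad\rho(a)\propto e^{-|a|^2/2}\,(1+F(a)).$$
The function $F$ is periodic and continuous, and it belongs to $W^{1,N}_{\rm loc}\subset W^{1,q}_{\rm loc}$. So $\rho$ has the stated regularity and tails, and order two holds in probability by Proposition 4.2(a).

The function $F$ vanishes on at least half of $Q_1$. Since the lattices are nested, $F\ge\sum_{j\ge k}j^{-2}\ge1/k$ on $2^{-k}\mathbb Z^N$. Let $a+f_k(a)$ be the point obtained by rounding each coordinate of $a$ down to a multiple of $2^{-k}$. For large $k$,
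$$\rho(a+f_k(a))-\rho(a)\ge c/k\qquad\text{on }Q_1\cap\{F=0\}.$$
Apply Lemma 4.3 with $R=1$. For one fixed bounded $u$ and every $m\in Q_1$, it gives errors $h_k$ with
$$\|h_k\|_p\le\sqrt N\,2^{-k},\qquad\Delta(m,h_k)\ge c/k^2 .$$
Hence (3.1) fails on all of $Q_1$, for every $\kappa>0$. ∎

## 6 Conclusions

For bounded forward models, nonatomic priors and bounded, continuous, positive noise densities, rate doubling is decided by one regularity condition and one tail condition on the noise. With an $L^p$ forward error, $2\le p<\infty$, the required regularity is $W^{1,2}_{\rm loc}$ in probability and $W^{1,\infty}_{\rm loc}$ for every datum. For almost every datum it is $W^{1,q}_{\rm loc}$ with $q=2p/(p-2)$, provided the errors are independent or $q>N$. These conditions concern all bounded forward models and all measurable surrogates. A particular problem may need less, and in $L^2$ Proposition 4.4 gives its exact constant.

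Two questions about almost every datum remain open. For orders below two, Proposition 4.3(b) does not decide the endpoint, and its sufficiency part needs (4.2). For dependent errors with $N\ge q$, Sobolev regularity is necessary for order two but not sufficient, and we do not know the exact condition.
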